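\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{asmp}{Assumption}
\renewcommand{\theasmp}{\Alph{asmp}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Ichiba--Yang Uniqueness Theorem\\ for Relative Arbitrage among $N$ Investors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the relative arbitrage game of Ichiba and Yang, each of $N$ investors minimizes the capital needed to beat a benchmark made of the market and the average wealth. Their main theorem gives uniqueness of the Nash equilibrium under five assumptions and two smallness conditions. We prove it without a fixed point argument, using only part of the first two assumptions: the state is a positive diffusion with globally Lipschitz coefficients and a common, locally bounded market price of risk. These hypotheses make the deflated benchmark a true martingale, so in equilibrium every investor holds the market portfolio. A second short argument allows non-Lipschitz markets, where relative arbitrage can occur. It gives uniqueness among smooth Markovian equilibria of all the subproblems, under a milder bound than the original one on the response of the market to the investors.
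\end{abstract}

\section{Introduction}

A portfolio manager is judged against an index and against other managers. If the managers together move prices, then both the target and the market depend on what they all do, and several patterns of behavior might be self-consistent. This paper concerns the theorem of Ichiba and Yang \cite{IY} which says that there is only one.

Relative arbitrage belongs to Stochastic Portfolio Theory \cite{F}. For one investor, Fernholz and Karatzas \cite{FK} find the least capital needed to match the market, and the strategy that attains it. Ruf \cite{Ruf} extends their hedging argument to general Markovian claims. The $N$-player game is introduced in \cite{IY}, and its mean field version is studied in \cite{YI}. In an arbitrage-free market with exogenous prices, B\"auerle and G\"oll \cite{BG} reduce a utility game with a linear benchmark to one-agent problems and a linear system.

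In the game of \cite{IY}, investor $\ell$ must end with at least $e^{c_\ell}$ times the benchmark. The benchmark gives weight $\delta\in(0,1]$ to the market and $1-\delta$ to the average wealth. Put
\[
\kappa:=\frac{1-\delta}{N}\sum_{\ell=1}^N e^{c_\ell}.
\]
The main theorem, \cite[Theorem 4.2]{IY}, states that under Assumptions 1--5 of that paper the equilibrium flow of empirical wealth distributions is unique, provided that
\begin{equation}\label{small}
0<\kappa<\frac{\delta}{1+\delta},\qquad \frac{M}{x_0}<\delta-\frac{\kappa}{1-\kappa}.
\end{equation}
We have rewritten the two conditions in terms of $\kappa$. Here $x_0$ is the initial total capitalization, and $M$ is a Lipschitz constant for the dependence of the deflated market on the value function. The proof in \cite{IY} builds on martingale representation and a Cauchy problem, and then shows that a nonlinear expectation operator composed with time reversal is a contraction. We know of no other proof.

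The first question is: \emph{is a fixed point argument needed?} It is not. A Lipschitz diffusion that stays in the positive orthant from every starting point has bounded relative volatilities. Under Assumptions 1 and 2 of \cite{IY}, this makes the deflated benchmark a true martingale. Each investor's only best response is then to copy the benchmark, and if all of them do so, the benchmark is a multiple of the market. This is Theorem~\ref{main}. It contains \cite[Theorem 4.2]{IY} and needs neither Assumptions 3--5 nor \eqref{small}. The whole proof consists of Lemma~\ref{compare}, Proposition~\ref{mart} and Section~\ref{sec:unique}, and it uses only textbook It\^o calculus.

That proof also shows that the hypotheses of the theorem exclude arbitrage relative to the benchmark. So there is a second question: \emph{is there a short argument that allows arbitrage?} Theorem~\ref{second} gives one, in the setting of \cite[Section 4.3]{IY}: each value function determines a market, the equilibrium value function is smooth, and equilibrium is required in every subproblem. No Lipschitz condition on the coefficients is used, and \eqref{small} is relaxed to a bound $M/x_0\le q<1-\kappa$ at all starting points.

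\medskip
\textbf{Organization of this Paper.} Section~\ref{sec:model} sets up the market. Section~\ref{sec:opt} treats one investor facing a given benchmark. Section~\ref{sec:game} proves the two uniqueness theorems, and Section~\ref{sec:disc} discusses their scope. Appendix~\ref{app} recovers the Cauchy problem. Sections~\ref{sec:hedge} and~\ref{sec:arb} and the appendix are not needed for the main theorem.

\section{The Market Model}\label{sec:model}

\subsection{Capitalizations, wealth and portfolios}

Fix $T>0$ and an $n$-dimensional Brownian motion $W$ with its augmented filtration $(\mathcal F_t)$. A prime denotes transposition. Points of $\cD:=(0,\infty)^{2n}$ are written $z=(\mathbf x,\mathbf y)$, and $x_0:=\mathbf x\cdot\mathbf 1$. The state $Z=(\cX,\cY)$ consists of the capitalizations $\cX=(X_1,\dots,X_n)'$ and the average trading volumes $\cY$. A \emph{market} is a system
\begin{equation}\label{sde}
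d\cX=b(Z)\,dt+s(Z)\,dW,\qquad d\cY=\gamma(Z)\,dt+\tau(Z)\,dW,
\end{equation}
with $b_i=x_i\beta_i$, $s_{ik}=x_i\sigma_{ik}$ and $\sigma$ invertible. As in \cite{IY}, it defines a $\cD$-valued Markov process from every starting point in $\cD$. The market price of risk is $\theta:=\sigma^{-1}\beta$, and $\int_0^T(|\sigma|^2+|\theta|^2)(Z)\,dt<\infty$ almost surely. The functions $b,s$ are fixed throughout. The functions $\gamma,\tau$ depend on how the investors trade, so they may differ between two equilibria.

The set $\mathbb A$ of \emph{admissible strategies} consists of the processes $\pi(t)=\phi(t,Z(t))$ with $\phi$ Borel and $\int_0^T|\sigma'\pi|^2dt<\infty$ almost surely. A \emph{portfolio} is an admissible strategy with $\pi\cdot\mathbf 1=1$. The \emph{wealth process} $V=V^{v,\pi}$ solves
\[
\frac{dV}{V}=\sum_{i=1}^n\pi_i\frac{dX_i}{X_i}=\pi'\sigma\,(\theta\,dt+dW),\qquad V(0)=v>0.
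\]
The total capitalization $X:=\cX\cdot\mathbf 1$ is the wealth process of the market portfolio $\mathbf m:=\cX/X$. Define the deflator by $dL=-L\theta'dW$ and $L(0)=1$. Then
\begin{equation}\label{defl}
d(LV)=LV\,(\sigma'\pi-\theta)'dW,
\end{equation}
so $LV$ is a positive local martingale, and hence a supermartingale.

\subsection{The assumption on the coefficients}

\begin{asmp}\label{A}
The functions $b,s,\gamma,\tau$ are Lipschitz on $\cD$, we have $\tau\theta=\gamma$, and $\theta$ is bounded on compact subsets of $\cD$.
\end{asmp}

The first two requirements are part of \cite[Assumption 1]{IY}. The third follows from \cite[Assumption 2]{IY}: there $b=2ss'D_xH$ with $H\in C^2$, so $\theta=2s'D_xH$ is continuous.

Let $\Sigma$ be the $2n\times n$ matrix obtained by placing $s$ above $\tau$, and let $\Sigma_j$ be its rows. Under Assumption~\ref{A},
\[
dZ=\Sigma(Z)\,(\theta(Z)\,dt+dW),
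\]
and both $\Sigma$ and $\Sigma\theta$ are Lipschitz, with a constant that we call $C_L$.

\section{Optimization of relative arbitrage}\label{sec:opt}

\subsection{The benchmark and the cost}

A \emph{profile} consists of initial capitals $v^\ell>0$, portfolios $\pi^\ell$ for $\ell=1,\dots,N$, and a market in which the wealth processes $V^\ell:=V^{v^\ell,\pi^\ell}$ satisfy
\begin{equation}\label{volume}
\cY=\frac1N\sum_{\ell=1}^N V^\ell\pi^\ell .
\end{equation}
Its \emph{benchmark} is
\begin{equation}\label{bench}
\cV:=\delta X+\frac{1-\delta}{N}\sum_{\ell=1}^N V^\ell .
\end{equation}
Summing the coordinates of \eqref{volume} gives $\cV=B(Z)$, where $B(z):=\delta\,\mathbf x\cdot\mathbf 1+(1-\delta)\,\mathbf y\cdot\mathbf 1$. Also, $d\cV=\sum_i(\delta X_i+(1-\delta)\cY_i)\,dX_i/X_i$. Thus $\cV$ is the wealth process of the bounded feedback portfolio
\[
\Pi:=\frac{\delta\cX+(1-\delta)\cY}{B(Z)}\in\mathbb A .
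\]

\begin{definition}[Cost]
Given the market and the benchmark, the cost of $\rho\in\mathbb A$ to investor $\ell$, and the optimal cost, are
\[
J^\ell(\rho):=\inf\big\{w>0:\ V^{w\cV(0),\rho}(T)\ge e^{c_\ell}\cV(T)\ \text{a.s.}\big\},\qquad u^\ell:=\inf_{\rho\in\mathbb A}J^\ell(\rho).
\]
\end{definition}

Wealth is linear in the initial capital. So the first infimum is attained when it is finite, and $J^\ell(\Pi)=e^{c_\ell}$. Our only optimality criterion is the following standard fact.

\begin{lem}\label{compare}
Let $V$ and $V^*$ be wealth processes such that $LV^*$ is a martingale and $V(T)\ge V^*(T)$. Then $V(0)\ge V^*(0)$, and equality implies $V=V^*$ on $[0,T]$.
\end{lem}

\begin{proof}
The continuous supermartingale $L(V-V^*)$ is nonnegative at $T$, and hence at all times. If it starts at zero, it stays at zero.
\end{proof}

\subsection{The deflated benchmark is a martingale}

The next proposition joins two known ideas, and we prove both in the form needed. The first is that the noise of a diffusion confined to a set must be tangent to its boundary. The small-time Gaussian argument for this appears, for example, in \cite{BQRT}. The second is that a stochastic exponential is a martingale if the diffusion stays in its domain after the change of measure; see \cite{FK,MU,Ruf2,BX}.

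\begin{prop}\label{mart}
Under Assumption~\ref{A}, each $LZ_j$, $j=1,\dots,2n$, is a martingale on $[0,T]$. In particular, so is $LB(Z)$.
\end{prop}

\begin{proof}
\emph{Step 1.} We show that
\begin{equation}\label{rows}
|\Sigma_j(z)|\le C_Lz_j,\qquad z\in\cD .
\end{equation}
Fix all coordinates of $z$ except $z_j=\varepsilon<\min(1,T)$, and start $Z$ at $z$. Constants $C$ do not depend on $\varepsilon$. Write
\[
Z_j(\varepsilon)=\varepsilon+\Sigma_j(z)W(\varepsilon)+R,\qquad
R:=\int_0^\varepsilon(\Sigma\theta)_j(Z)\,dt+\int_0^\varepsilon\big(\Sigma_j(Z)-\Sigma_j(z)\big)\,dW .
\]
Linear growth of the coefficients gives the usual bound $\E|Z(t)-z|^2\le Ct$. With the Lipschitz property and the It\^o isometry, this yields $\E|R|\le C\varepsilon$. Since $Z_j(\varepsilon)\ge0$, the negative part of the Gaussian term is at most $\varepsilon+|R|$. Taking expectations,
\[
\E[W_1(1)^-]\,|\Sigma_j(z)|\,\sqrt\varepsilon\le C\varepsilon .
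\]
Hence $\Sigma_j(z)\to0$ as $z_j\downarrow0$, and the Lipschitz property gives \eqref{rows}.

\emph{Step 2.} Now start at any $z\in\cD$. Put $\xi_j:=\log(Z_j/z_j)$ and $\eta_j:=\Sigma_j(Z)/Z_j$, so that $|\eta_j|\le C_L$. Let
\[
T_k:=T\wedge\inf\Big\{t:\ \sum_j|\xi_j(t)|\ge k\Big\}.
\]
Up to $T_k$ the state stays in a compact subset of $\cD$, where $\theta$ is bounded. By Girsanov's theorem, $d\Q_k:=L(T_k)\,d\PP$ is a probability measure, and
\[
d\xi_j=\eta_j\,d\widetilde W-\tfrac12|\eta_j|^2dt\quad\text{on }[0,T_k]
\]
for a $\Q_k$-Brownian motion $\widetilde W$. Therefore
\[
k\,\Q_k(T_k<T)\le\sum_j\E^{\Q_k}|\xi_j(T_k)|\le 2n\big(C_L\sqrt T+\tfrac12C_L^2T\big).
\]
It follows that $1\ge\E[L(T)]\ge\Q_k(T_k=T)\to1$, so $d\Q:=L(T)\,d\PP$ is a probability measure. Under $\Q$, the process $Z_j/z_j$ is the stochastic exponential of a Brownian integral with the bounded integrand $\eta_j$. Thus $Z_j$ is a $\Q$-martingale, which means that $LZ_j$ is a $\PP$-martingale.
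\end{proof}

\subsection{The optimal strategy without the Lipschitz condition}\label{sec:hedge}

In this subsection we drop Assumption~\ref{A} and let $\gamma,\tau$ depend on time as well. The benchmark $\cV$ may be any wealth process, generated by some $\Pi\in\mathbb A$.

\begin{definition}[Factor]\label{factor}
Let $U:[0,T]\times\cD\to(0,1]$ be continuous and of class $C^{1,2}$ on $(0,T]\times\cD$, with $U(0,\cdot)=1$. We say that $\cV$ has the factor $U$ if
\[
\E[L(T)\cV(T)\mid\mathcal F_t]=U(T-t,Z(t))\,L(t)\cV(t),\qquad 0\le t\le T .
\]
\end{definition}

When $\cV=B(Z)$, a function with this identity exists by the Markov property. Its smoothness is a hypothesis in \cite[Proposition 3.2 and Assumption 3]{IY}. The next result is the hedging argument of \cite{FK,Ruf}. It gives the best response formula of \cite[Theorem 4.1]{IY}, with the transpose written out.

\begin{prop}\label{hedge}
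If $\cV$ has the factor $U$, then $u^\ell=e^{c_\ell}U(T,Z(0))$. The only wealth process that starts from $u^\ell\cV(0)$ and ends at or above $e^{c_\ell}\cV(T)$ is $V^*(t):=e^{c_\ell}U(T-t,Z(t))\,\cV(t)$. It is generated by
\[
\pi^*=\Pi+\operatorname{diag}(\cX)\,D_x\log U+(\tau\sigma^{-1})'D_y\log U ,
\]
where the derivatives are evaluated at $(T-t,Z(t))$.
\end{prop}

\begin{proof}
The process $LV^*$ is a positive continuous martingale, so its It\^o expansion on $[0,T)$ has no $dt$ term:
\[
\frac{d(LV^*)}{LV^*}=\big(\sigma'\Pi-\theta+s'D_x\log U+\tau'D_y\log U\big)'dW=(\sigma'\pi^*-\theta)'dW .
\]
The quadratic variation of $\log(LV^*)$ on $[0,T]$ is finite, so $\pi^*\in\mathbb A$. By \eqref{defl}, $V^*$ is a wealth process of $\pi^*$. It ends at $e^{c_\ell}\cV(T)$, and Lemma~\ref{compare} gives the remaining claims.
\end{proof}

\section{The $N$ player game}\label{sec:game}

\subsection{Nash equilibrium}

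We follow \cite[Definitions 4.1 and 4.2, and Section 4.2.1]{IY}.

\begin{definition}[Nash equilibrium]
A profile is a Nash equilibrium if $J^\ell(\pi^\ell)\le J^\ell(\rho)$ for all $\ell$ and all $\rho\in\mathbb A$. It has optimal initial capitals if also $v^\ell=u^\ell\cV(0)$ for all $\ell$. Its empirical wealth flow is $\mu_t:=\frac1N\sum_\ell\boldsymbol\delta_{V^\ell(t)}$.
\end{definition}

Uniqueness in \cite{IY} means that two equilibria with the same $\mu_0$ have indistinguishable flows. The initial capitalizations and the Brownian motion are common to both.

\subsection{The uniqueness of Nash equilibrium}\label{sec:unique}

\begin{thm}\label{main}
Fix $T>0$, $\delta\in(0,1]$, $c_1,\dots,c_N\in\mathbb R$ and $\cX(0)=\mathbf x$. Among the profiles whose markets satisfy Assumption~\ref{A}, the following hold.
\begin{enumerate}
\item A profile is a Nash equilibrium if and only if $\pi^\ell=\mathbf m$, $dt\otimes d\PP$-almost everywhere, for every $\ell$. In that case $u^\ell=e^{c_\ell}$ and $V^\ell=v^\ell X/x_0$.
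\item Two Nash equilibria with the same $\mu_0$ have indistinguishable states $(\cX,\cY)$ and flows $\mu$.
\item An equilibrium has optimal initial capitals if and only if $\kappa<1$ and $v^\ell=\delta e^{c_\ell}x_0/(1-\kappa)$ for every $\ell$. Any two such equilibria have indistinguishable wealth processes.
\end{enumerate}
\end{thm}

\begin{proof}
1. By Proposition~\ref{mart}, $L\cV$ is a martingale. Apply Lemma~\ref{compare} with $V^*=e^{c_\ell}\cV$. It shows that $J^\ell(\rho)\ge e^{c_\ell}=J^\ell(\Pi)$ for every $\rho\in\mathbb A$, with equality exactly when $V^{1,\rho}$ is a constant multiple of $\cV$. So $u^\ell=e^{c_\ell}$, and the profile is an equilibrium if and only if every $V^\ell$ is a constant multiple of $\cV$.

By \eqref{bench} and $\delta>0$, this holds if and only if every $V^\ell$ is a constant multiple of $X$, that is, $V^\ell=v^\ell X/x_0$. Since $\sigma$ is invertible, comparing the $dW$ terms shows that this is equivalent to $\pi^\ell=\mathbf m$ almost everywhere.

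2. In an equilibrium, \eqref{volume} and path continuity give $\cY=\lambda\cX$, where $\lambda:=\sum_\ell v^\ell/(Nx_0)$ is determined by $\mu_0$. Hence
\[
d\cX=b(\cX,\lambda\cX)\,dt+s(\cX,\lambda\cX)\,dW,\qquad\cX(0)=\mathbf x .
\]
This equation does not involve $\gamma$ or $\tau$, and its coefficients are Lipschitz. Pathwise uniqueness determines $\cX$, and with it $\cY$. Finally, $\mu_t$ is the image of $\mu_0$ under multiplication by $X(t)/x_0$.

3. If $v^\ell=e^{c_\ell}\cV(0)$ for all $\ell$, then \eqref{bench} gives $(1-\kappa)\cV(0)=\delta x_0$. This forces $\kappa<1$ and the stated capitals. Conversely, those capitals give $\cV(0)=\delta x_0/(1-\kappa)$, so they are optimal. The last claim follows from parts 1 and 2.
\end{proof}

Assumptions 1 and 2 of \cite{IY} imply Assumption~\ref{A}. The horizon and the starting point are arbitrary, so the theorem also applies to each subproblem on $[t,T]$. This completes the proof of \cite[Theorem 4.2]{IY}.

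\begin{remark}
As in the best response scheme of \cite{IY}, we held the market and the benchmark fixed during a deviation. Uniqueness does not depend on this convention. The only deviation it uses is the feedback rule $\Pi$, whose cost is $e^{c_\ell}$ in whatever market results.
\end{remark}

\begin{remark}
By part 1, an equilibrium exists as soon as the profile $\pi^\ell=\mathbf m$ has a market satisfying Assumption~\ref{A}. In \cite{IY} this is a standing hypothesis on the markets generated by strategies. It can be checked directly when $b,s$ are Lipschitz, $\beta,\sigma$ are bounded and $\theta$ is locally bounded. Take $\gamma_i=\min(y_i,\lambda x_i)\beta_i$, $\tau_{ik}=\min(y_i,\lambda x_i)\sigma_{ik}$ and $\mathbf y=\lambda\mathbf x$. These coefficients are Lipschitz because $x_iD\beta_i$ and $x_iD\sigma_{ik}$ are essentially bounded. The state stays in $\cD$ because each $\log Z_j$ has bounded coefficients, and $\cY=\lambda\cX$ by pathwise uniqueness.
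\end{remark}

\subsection{Uniqueness when relative arbitrage is possible}\label{sec:arb}

We return to the setting of Section~\ref{sec:hedge}. Let $\mathcal U$ be the set of continuous functions $[0,T]\times\cD\to[0,1]$, with the supremum norm $\|\cdot\|$. As in \cite[Figure 1 and Assumption 5]{IY}, we suppose that each $U\in\mathcal U$ determines a market, whose processes we mark with a superscript $U$. In \cite{IY} that market is built from \eqref{volume}. The construction plays no role below, and we do not impose \eqref{volume} separately. Write $\E^{t,z}$ for the expectation when $Z^U(t)=z$ and $L^U(t)=1$, and put
\[
h^U(T-t,z):=\frac{\E^{t,z}[L^U(T)X^U(T)]}{\mathbf x\cdot\mathbf 1}\in(0,1].
\]
This is the one-investor optimal arbitrage function of \cite{FK} for that market.

\begin{definition}[Equilibrium factor]
We call $U\in\mathcal U$ an equilibrium factor if, from every starting point $(t,z)$, its market carries wealth processes $V^1,\dots,V^N$ on $[t,T]$ with two properties. Their benchmark \eqref{bench} has the factor $U$ on $[t,T]$. Each $V^\ell$ has the least initial capital among the wealth processes that end at or above $e^{c_\ell}\cV(T)$.
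\end{definition}

The idea is to average the optimality conditions, as in \cite{BG} and \cite[Proposition 3.3]{IY}, and to use the result at the terminal time, where $U$ equals one.

\begin{thm}\label{second}
Let $\delta\in(0,1]$ and $\kappa<1$. In the setting just described, every equilibrium factor and its wealth processes satisfy
\begin{equation}\label{mobius}
U=\frac{h^U}{1-\kappa+\kappa h^U},\qquad
V^\ell(\cdot)=\frac{\delta e^{c_\ell}}{1-\kappa}\,h^U\big(T-\cdot,Z^U(\cdot)\big)\,X^U(\cdot).
\end{equation}
Suppose also that, for some $q<1-\kappa$,
\begin{equation}\label{response}
\|h^U-h^{\widetilde U}\|\le q\,\|U-\widetilde U\|,\qquad U,\widetilde U\in\mathcal U .
\end{equation}
Then there is at most one equilibrium factor, and its wealth processes are unique from each starting point.
\end{thm}

\begin{proof}
Start at $(t,z)$. Proposition~\ref{hedge} gives $V^\ell=e^{c_\ell}U\cV$ along the path, so \eqref{bench} becomes $(1-\kappa U)\cV=\delta X$. At time $T$ this reads $\cV(T)=\delta X(T)/(1-\kappa)$. Substituting in Definition~\ref{factor} and using the Markov property, we get
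\[
U\cV=\frac{\delta}{1-\kappa}\,h^UX .
\]
This is the formula for $V^\ell$. Dividing by $(1-\kappa U)\cV=\delta X$ at the starting point gives $U/(1-\kappa U)=h^U/(1-\kappa)$, which is the formula for $U$.

The map $h\mapsto h/(1-\kappa+\kappa h)$ on $[0,1]$ has derivative in $(0,1/(1-\kappa)]$. Two equilibrium factors therefore satisfy $\|U-\widetilde U\|\le\frac{q}{1-\kappa}\|U-\widetilde U\|$, so they are equal. They then determine the same market, and \eqref{mobius} determines the wealth processes.
\end{proof}

\begin{remark}
Assumption 5 of \cite{IY} gives $|h^U-h^{\widetilde U}|\le(M/x_0)\|U-\widetilde U\|$ at a starting point of total capitalization $x_0$. The contraction in \cite{IY} takes a supremum over starting points, so it uses \eqref{small} at each of them. Read in this way, and even with $M$ depending on the point, \eqref{small} implies \eqref{response} with $q=\delta-\kappa/(1-\kappa)<1-\kappa$. If \eqref{small} is read at a single starting point, the statement in \cite{IY} is still covered by Theorem~\ref{main}, which does not use it.
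\end{remark}

\begin{remark}
If \eqref{response} holds and every $h^U$ is continuous, Banach's theorem gives a solution $U\in\mathcal U$ of the first equation in \eqref{mobius}. If this solution is $C^{1,2}$ on $(0,T]\times\cD$, it is an equilibrium factor. Indeed, $X$ then has the factor $h^U=(1-\kappa)U/(1-\kappa U)$, so Proposition~\ref{hedge} shows that \eqref{mobius} defines wealth processes. Their benchmark is $\cV=\delta X(1-\kappa+\kappa h^U)/(1-\kappa)$, which is generated by a feedback mixture of $\mathbf m$ and their common strategy. Since $U\cV=\delta h^UX/(1-\kappa)$, this benchmark has the factor $U$, and each $V^\ell=e^{c_\ell}U\cV$ is optimal.
\end{remark}

\section{Discussions and Future work}\label{sec:disc}

Under the hypotheses of \cite[Theorem 4.2]{IY}, the equilibrium is unique because nobody can do better than to copy the benchmark. This agrees with the Fichera test in \cite[Proposition 3.4]{IY}. When $\Sigma$ is $C^1$ up to the boundary, \eqref{rows} makes each Fichera drift vanish on its face, which is the case that the test leaves open.

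Markets with relative arbitrage, such as the volatility-stabilized models \cite{FK05} behind \cite[Example 4.1]{IY}, lie outside Assumption~\ref{A}. Theorem~\ref{second} is meant for them. If $\beta$ and $\sigma$ do not depend on $\mathbf y$ and the equation for $\cX$ is well posed, then $h^U$ does not depend on $U$, one may take $q=0$, and \eqref{mobius} is explicit. With price impact, that theorem takes the map from $U$ to the market as given, as \cite{IY} does. We do not construct this map, and we leave open whether \eqref{response} can be removed for non-Lipschitz coefficients.

\appendix
\section{PDE characterization of the optimal cost}\label{app}

Neither uniqueness proof uses the Cauchy problem of \cite[Theorem 3.1]{IY}. We include a direct derivation, following \cite{FK,Ruf}. The operator in that theorem can be written as
\[
\mathcal Aw=\frac1{2B}\operatorname{tr}\big(\Sigma\Sigma'D^2(Bw)\big).
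\]

\begin{prop}
Consider a market \eqref{sde} with $\Sigma$ continuous and $\tau\theta=\gamma$. Suppose that
\[
U(r,z):=\E^{0,z}[L(r)B(Z(r))]/B(z)
\]
is continuous on $[0,T]\times\cD$ and $C^{1,2}$ for $r>0$. Then $\partial_rU=\mathcal AU$. Moreover, $U$ is the smallest nonnegative function $w$ of this regularity with $\partial_rw\ge\mathcal Aw$ and $w(0,\cdot)=1$. Under Assumption~\ref{A} these hypotheses hold, and $U\equiv1$.
\end{prop}

\begin{proof}
Apply It\^o's formula to $L(t)B(Z(t))\,w(r-t,Z(t))$ for $t<r$. The term coming from the drift $\Sigma\theta$ cancels the covariation with $L$, which leaves the drift $LB\,(\mathcal Aw-\partial_rw)$. For $w=U$ the process is a martingale by the Markov property. Its drift is continuous, so it vanishes at $t=0$, and this is the equation at $(r,z)$. For a nonnegative supersolution $w$, the process is a nonnegative local supermartingale. Fatou's lemma gives $B(z)w(r,z)\ge\E^{0,z}[L(r)B(Z(r))]$, that is, $w\ge U$. The last claim follows from Proposition~\ref{mart}.
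\end{proof}

\end{document}
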